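\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\RBS}{\mbox{\tt RBS}}
\newcommand{\SBS}{\mbox{\tt SBS}}
\newcommand{\NBS}{\mbox{\tt NBS}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\start}{\mathit{start}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\last}{\mathit{end}}
\newcommand{\expF}{\mathit{expand}_F}
\newcommand{\expB}{\mathit{expand}_B}
\newcommand{\Probe}{\mbox{\sc Probe}}
\newcommand{\Slice}{\mbox{\sc Slice}}
\newcommand{\Cover}{\mbox{\sc Cover}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Front-to-Front Bidirectional Search with Small Integer Costs:\\
Near-Optimal Necessary Work and a Tight\\ Time--Memory Tradeoff on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

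\begin{document}

\maketitle

\begin{abstract}
Front-to-front heuristics can save many expansions in bidirectional search, but evaluating them on all pairs of frontier states takes quadratic time. Guarantees on expansions ignore this cost. This paper charges for expansions and evaluations alike. Edge costs are positive integers, and $O^*$ hides factors polynomial in the branching factor and the optimal cost $C^*$.

We give an algorithm that, with any admissible heuristic, rules out all solutions cheaper than $C^*$ using at most $2Q$ expansions, $(C^*)^2Q/4$ evaluations and $O^*(Q)$ time. Here $Q$ is the number of expansions and evaluations made by a competitor on the same instance. On tree-like instances the competitor may be any admissible algorithm. On general graphs it may be any algorithm that, like A*, needs the heuristic to be admissible only along the path it has to match. The factor $(C^*)^2$ is optimal when inconsistent heuristics are allowed, and the restriction for general graphs cannot be dropped.

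We then settle the tradeoff between time and memory in terms of the size $N$ of the smallest proof by pruning of path pairs. Memory $O^*(M)$ permits time $O^*(N+N^{3/2}/\sqrt M)$. A lower bound for all admissible algorithms matches this up to polylogarithmic factors, already on trees with consistent heuristics.
\end{abstract}

\section{Introduction}

The strongest efficiency guarantee for a search algorithm compares it, on each problem instance, with the best algorithm for that instance. For front-to-end bidirectional search with consistent heuristics, Chen, Holte, Zilles and Sturtevant~\cite{chen} gave such a guarantee: the necessary expansions of their algorithm \NBS\ are within a factor of two of those of any admissible algorithm. Since \NBS\ has only logarithmic overhead, this is also a statement about running time.

The link between expansions and time breaks for \emph{front-to-front} heuristics, which estimate the distance between a forward state and a backward state. The standard way to use one is to evaluate it on all pairs drawn from the two frontiers. In a recent 15-puzzle experiment, the front-to-front version of \NBS\ expanded about eight times fewer states than the front-to-end version and ran over a hundred times longer~\cite{zou}. Yet all pairs need not be evaluated. One evaluation on two interior nodes of the search trees may dismiss every pair of their descendants, and an extra expansion may replace many evaluations. The problem is to make these choices well without knowing the instance.

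In this paper we show that this can be done. We assume positive integer edge costs and allow factors polynomial in the branching factor and the optimal cost $C^*$. The results are therefore aimed at combinatorial spaces, in which the search effort is exponential in $C^*$.

Our first algorithm, \RBS\ (Rectangle-Based Search), is near-optimal in total running time for every admissible heuristic, consistent or not (Theorem~\ref{thm:main}). As with \NBS, the guarantee covers the work of ruling out solutions cheaper than $C^*$, which is the whole run when there are no ties. It holds against all admissible algorithms on tree-like instances. On arbitrary graphs it holds against all \emph{safe} algorithms, a class that contains A*, \NBS\ and all-pairs front-to-front search. \RBS\ makes $O((C^*)^2)$ times as many calls as its competitor, and with inconsistent heuristics no admissible algorithm has a better ratio (Theorem~\ref{thm:ratio}). Against all admissible algorithms on arbitrary graphs, we prove that near-optimality is impossible (Theorem~\ref{thm:hub}). In this respect front-to-front search differs sharply from front-to-end search.

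We then ask what can be done when the frontiers do not fit in memory. Let $N$ be the smallest number of pruned path pairs that together prove a given cost bound. Our second algorithm, \SBS\ (Slab-Based Search), proves that bound in time about $N+N^{3/2}/\sqrt M$ with memory about $M$, without knowing $N$ (Theorem~\ref{thm:upper}). In particular, polynomial memory costs only the exponent $3/2$. This tradeoff is optimal in the worst case, however the memory is used (Theorem~\ref{thm:lower}). One consequence is that front-to-front search has no counterpart of IDA*: even on trees, no algorithm is near-optimal with polynomial memory.

\section{Related Work}

Front-to-front search goes back to de Champeaux and Sint~\cite{champeaux}. Eckerle et al.~\cite{eckerle} extended the analysis of A* by Dechter and Pearl~\cite{dechter} to both kinds of bidirectional search, and later work studied the minimum number of expansions~\cite{chen,shaham,siag}. These analyses treat heuristic evaluations as free. Instance optimality in edge accesses has been studied for bidirectional Dijkstra~\cite{haeupler,bertram}, where there are no pairwise heuristic calls.

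Several methods reduce the front-to-front overhead in practice, for example by grouping states into buckets~\cite{alcazar} or by evaluating against selected ancestors of the opposite frontier~\cite{zou}. Single-frontier bidirectional search (SFBDS) searches a tree of state pairs and lets a \emph{jumping policy} choose the side to expand~\cite{felner,lippi,shubi}. Like IDA*~\cite{korf}, it can run in linear memory. Front-to-end search with restricted memory is studied in~\cite{shperberg}. We know of no earlier near-optimality guarantee for front-to-front search that counts evaluations.

Our proofs borrow several ideas. Inserting an edge between two unexpanded states is the argument of~\cite{eckerle}, and making all the calls that would reveal the edge is the principle behind \NBS. The Tetris algorithm for database joins~\cite{tetris} verifies a cover by dyadic boxes by loading all the boxes that contain an uncovered point. In two dimensions it takes time near-linear in the smallest cover, so Lemma~\ref{lem:cover}, and with it the unlimited-memory case of Theorem~\ref{thm:upper}, is essentially due to its authors. We also use Bentley's sweep~\cite{bentley} and a variant of the Overmars--Yap partition~\cite{overmars}. The memory lower bound follows the method of Borodin and Cook~\cite{borodin}. Tradeoffs of the same shape are known for collision finding~\cite{beame,dinur} and triangle enumeration~\cite{pagh}.

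\section{Terminology and Notation}

We follow~\cite{chen} where possible. A state space $G$ is a finite directed graph with positive integer edge costs, in- and out-degrees at most $b\ge2$, and two distinct states $\start$ and $\goal$. The distance from $u$ to $v$ is $d(u,v)$, and $C^*=d(\start,\goal)$ is finite. A \emph{forward path} begins at $\start$. A \emph{backward path} begins at $\goal$ and follows edges in reverse. A path $U$ has states $U_0,\dots,U_{|U|}$, last state $\last(U)$ and cost $c(U)$. The forward and backward paths without edges are $\lambda_F$ and $\lambda_B$.

An instance $I=(G,h)$ also has a heuristic $h$ that maps pairs of states to nonnegative integers or $\infty$. It is \emph{admissible} if $h(u,v)\le d(u,v)$ for all $u,v$. It is \emph{consistent} if, in addition, $h(u,v)\le d(u,u')+h(u',v')+d(v',v)$ always holds. $I_{AD}$ is the set of instances with admissible heuristics. For a forward path $U$ and a backward path $V$, let
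\[
 f(U,V)=c(U)+h(\last(U),\last(V))+c(V).
\]
A \emph{prefix pair} of $(U,V)$ is a pair $(U',V')$ of prefixes, not necessarily proper, of $U$ and $V$. To \emph{evaluate} it is to obtain $h(\last(U'),\last(V'))$.

An algorithm learns about an instance only through \emph{calls}. The call $\expF(u)$ lists the edges leaving $u$ with their costs, $\expB(v)$ lists those entering $v$, and $h(u,v)$ returns a heuristic value. Here $u$ must be $\start$ or a state returned by $\expF$, and $v$ must be $\goal$ or a state returned by $\expB$. The output is a solution path together with its cost. An algorithm is \emph{admissible} if its output is optimal on all of $I_{AD}$. Algorithms are deterministic, except that a \emph{randomized admissible} algorithm is a probability distribution over admissible ones.

For running times we assume that states can be stored, ordered and compared at unit cost. The notation $O^*$ hides factors polynomial in $b$ and $C^*$.

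\begin{definition}
The heuristic is \emph{valid along} a path $P$ if, for all $i\le j$, $h(P_i,P_j)$ is at most the cost of $P$ between $P_i$ and $P_j$. An algorithm is \emph{safe} if, for every instance and every simple solution path $P$ along which $h$ is valid, it returns a solution of cost at most $c(P)$.
\end{definition}

Every safe algorithm is admissible. The usual correctness proofs for A*, \NBS, all-pairs front-to-front search and SFBDS, with reopening where applicable, follow one solution path and use $h$ only along it. They therefore establish safety. The notion is close in spirit to the ``globally compatible'' algorithms of~\cite{dechter}. Algorithms that are correct only for consistent heuristics are not admissible and, as in~\cite{chen}, are outside our comparison.

\begin{definition}
An instance is \emph{tree-like} if each state $u$ with $d(\start,u)<C^*$ ends exactly one forward path, and each state $v$ with $d(v,\goal)<C^*$ ends exactly one backward path. It is \emph{tie-free} if, on every optimal solution, all edges cost at least $2$ and $h(u,v)<d(u,v)$ whenever $u$ strictly precedes $v$.
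\end{definition}

\section{Sufficient Conditions for Making a Call}

When evaluations are free, the basic constraint says that one of two states must be expanded. When they are counted, an evaluation on a prefix pair becomes a third option.

\begin{theorem}\label{thm:must}
Let $I\in I_{AD}$. Suppose that $A$ is safe, or that $A$ is admissible and $I$ is tree-like. Let $U$ and $V$ be simple forward and backward paths with $c(U)+c(V)\le C^*-2$. Then, on $I$, algorithm $A$ calls $\expF(\last(U))$, or calls $\expB(\last(V))$, or evaluates a prefix pair $(U',V')$ of $(U,V)$ with $f(U',V')\ge C^*$.
\end{theorem}

\begin{proof}
Suppose it does none of these. Let $u=\last(U)$ and $v=\last(V)$. The two paths share no state, since there is no solution cheaper than $C^*$. Obtain $G'$ by inserting an edge $(u,v)$ of cost $C^*-1-c(U)-c(V)\ge1$, replacing any existing edge $(u,v)$. Let $h'$ equal $h$ on the pairs that $A$ evaluates on $I$, and $0$ elsewhere. Then $A$ receives the same answers on $I'=(G',h')$ as on $I$, so it reports cost $C^*$. However, $U$, the new edge and the reverse of $V$ form a simple solution $P$ of cost $C^*-1$.

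The heuristic $h'$ is valid along $P$. For two states on $U$, or two on $V$, this follows from the admissibility of $h$. For one state on each, either $h'$ is $0$, or the prefix pair was evaluated and has $f\le C^*-1=c(P)$. Hence $A$ is not safe.

Now let $I$ be tree-like. We show that $I'\in I_{AD}$, so that $A$ is not admissible either. Let $(x,y)$ be an evaluated pair, and consider a shortest path from $x$ to $y$ in $G'$, if there is one. If it avoids the new edge, it costs at least $h(x,y)$. Otherwise it consists of a path from $x$ to $u$ in $G$, the new edge, and a path from $v$ to $y$ in $G$. Since $x$ is reachable from $\start$ and $U$ is the only forward path to $u$, the first part is a final segment of $U$. The last part lies on $V$ for the same reason. So the path is a segment of $P$ and costs at least $h'(x,y)$.
\end{proof}

\section{\RBS: A Near-Optimal Front-to-Front Search Algorithm}

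\RBS\ repeatedly finds a path pair that it cannot yet dismiss and makes \emph{all} the calls named in Theorem~\ref{thm:must}. The difficulty is to find such a pair without inspecting all pairs. List the leaves of both search trees in depth-first order. A prefix pair with a large $f$-value then dismisses a rectangle of leaf pairs, and an uncovered point can be found by sweeping over the backward tree while marking subtrees of the forward tree.

The pseudocode is in Algorithm~\ref{alg:rbs}. The answers to all calls are \emph{stored} for the whole run. Iteration $K$ builds a tree $T_F$ of forward paths and a tree $T_B$ of backward paths. To \emph{grow} a path is to consider its one-edge extensions, using the stored expansion of its last state. Each extension becomes a child unless the tree already has a path with the same last state and no greater cost. All paths in the trees are therefore simple. A \emph{tip} is a path in a tree that has not been grown. Paths in $T_F$ can carry \emph{marks}, each owned by a path in $T_B$. A tip of $T_F$ is \emph{free} if none of its prefixes is marked.

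\begin{algorithm}[t]
\caption{\RBS}\label{alg:rbs}
\small
\begin{algorithmic}[1]
\For{$K=1,2,\dots$}
  \State $T_F\gets\{\lambda_F\}$; $T_B\gets\{\lambda_B\}$; \Call{Visit}{$\lambda_B$}
  \If{the stored edges contain a solution of cost at most $K+1$}
    \State \Return a cheapest such solution
  \EndIf
\EndFor
\Procedure{Visit}{$V$}
  \While{$T_F$ has a free tip $U$ with $c(U)+c(V)<K$}\label{line:while}
    \If{a stored value gives $f(U',V')>K$ for a prefix pair of $(U,V)$}\label{line:test}
      \State put a mark on $U'$, owned by $V'$
    \ElsIf{$\expF(\last(U))$ is stored}
      \State grow $U$
    \Else
      \If{$\expB(\last(V))$ is not stored}
        \State call $\expF(\last(U))$ and $\expB(\last(V))$\label{line:round1}
        \State evaluate every prefix pair of $(U,V)$\label{line:round2}
      \EndIf
      \State grow $V$; \textsc{Visit} each child of $V$; exit the loop
    \EndIf
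  \EndWhile
  \State remove the marks owned by $V$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
\RBS\ is admissible. On $I\in I_{AD}$ it stops by iteration $C^*$, and by iteration $C^*-1$ if $I$ is tie-free.
\end{lemma}

\begin{proof}
Each iteration is finite, since the trees are finite and every pass through the loop grows a tip or marks an unmarked path. We claim that at the end of iteration $K$, all tips $U\in T_F$ and $V\in T_B$ satisfy
\begin{equation}\label{eq:tips}
 c(U)+c(V)\ge K\quad\text{or}\quad f(U',V')>K\text{ for some prefix pair }(U',V').
\end{equation}
As $V$ was not grown, its visit ended because the condition in line~\ref{line:while} failed. At that time some prefix $W$ of $U$ was a tip, and all marks were owned by prefixes of $V$. Either $c(W)+c(V)\ge K$ or $W$ had a marked prefix, which proves~\eqref{eq:tips}.

Suppose that an edge $(P_k,P_{k+1})$ of an optimal solution $P$ is not stored after iteration $K$. The tree $T_F$ contains an optimal path to $P_0$. If an optimal path to $P_i$ has been grown, then $T_F$ contains an optimal path to $P_{i+1}$. No path to $P_k$ has been grown. So some tip $U$ of $T_F$ is an optimal path to a state $P_i$ with $i\le k$. Likewise, some tip $V$ of $T_B$ is an optimal backward path to a state $P_j$ with $j>k$.

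Joining $U$ and $V$ by the segment of $P$ between them gives an optimal solution. Hence $c(U)+c(V)\le C^*-1$, and all prefix pairs have $f\le C^*$. By~\eqref{eq:tips}, $K\le C^*-1$. If $I$ is tie-free, both bounds improve by one and $K\le C^*-2$.

Thus an optimal solution is stored by the iteration claimed. Finally, a solution returned in iteration $K$ is optimal: either $C^*\le K$ and an optimal solution is stored, or $C^*\ge K+1$ and the returned cost is at most $K+1$.
\end{proof}

\section{Bounded Suboptimality in Total Work}

We call the iterations $K<C^*$ the \emph{necessary phase}. They establish that no solution is cheaper than $C^*$. On instances with ties, which include all unit-cost instances, \RBS\ may need iteration $C^*$ to find a solution. Our bound does not cover that iteration, just as the bound for \NBS\ does not cover pairs whose lower bound equals $C^*$.

\begin{theorem}\label{thm:main}
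Let $I\in I_{AD}$. Suppose that $A$ is safe, or that $A$ is admissible and $I$ is tree-like, and let $A$ make $Q$ calls on $I$. Then the necessary phase of \RBS\ makes at most $2Q$ expansions and $(C^*)^2Q/4$ evaluations, and takes $O^*(Q)$ time and memory. If $I$ is tie-free, these bounds hold for the whole run.
\end{theorem}

\begin{proof}
Call an execution of lines~\ref{line:round1}--\ref{line:round2} a \emph{round}, and let $R$ be the number of rounds in the necessary phase. In such a round $c(U)+c(V)\le K-1\le C^*-2$, so $A$ makes one of the calls in Theorem~\ref{thm:must}. The answer to this call is not stored before the round. For the two expansions this was tested explicitly. For an evaluation with $f\ge C^*>K$ it holds because the test in line~\ref{line:test} failed. After the round the answer is stored. Distinct rounds thus correspond to distinct calls of $A$, and $R\le Q$.

A round makes two expansions and $(|U|+1)(|V|+1)$ evaluations. Since $|U|+|V|+2\le C^*$, the latter number is at most $(C^*)^2/4$. No calls are made outside rounds.

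For the running time, consider iteration $K<C^*$. Grown paths cost less than $K$, and paths in one tree with the same last state have different costs. Hence each expansion is used to grow at most $K$ paths, and the trees have at most $2+2bKR$ paths in total. For the same reason, each stored heuristic value belongs to at most $K^2$ pairs $(U',V')$ that can give rise to a mark. Each pair does so at most once, because its mark stays until the only visit of $V'$ ends. The loop in line~\ref{line:while} therefore makes $O^*(R+1)$ passes in total.

To implement line~\ref{line:while}, keep a number $m(W)$ for each $W\in T_F$. It is $\infty$ if $W$ is marked and $c(W)$ if $W$ is an unmarked tip. Otherwise it is the minimum of $m$ over the children of $W$, or $\infty$ if there are none. Then $m(\lambda_F)$ is the least cost of a free tip, and such a tip is found by descending from the root. Growing a path, adding a mark or removing one requires updates along a single path to the root. Line~\ref{line:test} takes $O(K^2)$ dictionary lookups, and the final test is a shortest-path computation on at most $2bR$ edges. Each iteration thus takes $O^*(R+1)$ time. The last claim follows from Lemma~\ref{lem:correct}.
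\end{proof}

The competitor in Theorem~\ref{thm:main} may be designed for the one instance $I$. It may know which evaluations will succeed, and it pays nothing for storing frontiers, sorting them by cost, or detecting that they meet.

We next show that neither the factor $(C^*)^2$ nor the condition on $A$ can be removed. Our lower bounds share one construction.

\begin{definition}
A \emph{two-tree instance} has an out-tree rooted at $\start$ and a disjoint in-tree rooted at $\goal$. Both have unit costs and height at most $H$. One further edge, the \emph{direct edge}, leads from $\start$ to $\goal$ and costs $2H+2$. For $u$ in the first tree and $v$ in the second, $h(u,v)$ is $0$ or $\infty$. In the latter case $(u,v)$ is \emph{blocked}. The pair $(\start,\goal)$ is not blocked. On all other pairs $h=d$.
\end{definition}

The direct edge is the only path from the first tree to the second. Hence $C^*=2H+2$, and the instance is in $I_{AD}$, tree-like and tie-free. The heuristic is consistent if blocked pairs stay blocked when either state moves down its tree. To see this, take $u,u',v',v$ with $d(u,u')+h(u',v')+d(v',v)$ finite. Either $h(u',v')=d(u',v')$ and admissibility gives the required inequality, or $(u',v')$ is an unblocked pair at or below $(u,v)$ and $h(u,v)=0$.

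Two states of a tree are \emph{comparable} if one is at or below the other.

\begin{lemma}\label{lem:twotree}
In a two-tree instance, let $u$ and $v$ be states of the first and second tree, each with at least $r$ leaves below it. An admissible algorithm that makes fewer than $r$ calls evaluates a blocked pair $(u',v')$ with $u'$ comparable to $u$ and $v'$ comparable to $v$.
\end{lemma}

\begin{proof}
Some leaf below $u$ and some leaf below $v$ are not expanded. Apply Theorem~\ref{thm:must} to the paths that end in them.
\end{proof}

\begin{theorem}\label{thm:ratio}
For every randomized admissible algorithm $B$ there are tree-like, tie-free instances in $I_{AD}$, with $C^*$ arbitrarily large, on each of which the expected number of calls of $B$ is $\Omega((C^*)^2)$ times that of some safe algorithm.
\end{theorem}

\begin{proof}
Let $n\ge2$ be a power of two. Each tree begins with a complete binary tree with $n$ leaves. Each of these leaves is followed by a chain of $n$ states, its \emph{leg}, and each leg by a complete binary tree with $n^4$ leaves. Thus $C^*=\Theta(n)$. For each pair of a forward and a backward leg, block one of its $n^2$ state pairs, chosen uniformly and independently. Nothing else is blocked.

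By Lemma~\ref{lem:twotree}, a run of $B$ with fewer than $n^4$ calls finds the blocked pair of every pair of legs. For a fixed pair of legs, the probability that it is among the first $n^2/4$ evaluations there is at most $1/4$. So if $B$ makes fewer than $n^4$ calls with probability at least $1/2$, then each of the $n^2$ pairs of legs receives more than $n^2/4$ evaluations with probability at least $1/4$. In either case $B$ makes at least $n^4/16$ calls in expectation. Fix an instance $I$ on which this holds.

Let $A$ expand the top trees and the legs of $I$ and evaluate its $n^2$ blocked pairs. If an answer differs from that in $I$, it switches to Dijkstra's algorithm. Otherwise it returns the direct edge. In any instance that gives these answers, every other simple solution traverses a forward leg and later a backward leg, so $h$ is not valid along it. Hence $A$ is safe, and it makes $O(n^2)$ calls on $I$.
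\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:ratio} give the counterpart of the tight factor two in~\cite{chen}.

\begin{corollary}
On tie-free instances in $I_{AD}$ with $C^*\le C$, the best worst-case ratio of calls that an admissible algorithm can achieve against safe algorithms is $\Theta(C^2)$, and \RBS\ achieves it. On those instances that are also tree-like, the same holds against all admissible algorithms.
\end{corollary}

When several paths lead to the same state, an admissible algorithm can use an evaluation on one path to dismiss another. The useful path can be hidden.

\begin{theorem}\label{thm:hub}
Let $n\ge2$ be a power of two and let $B$ be a randomized admissible algorithm. There is a tie-free instance with a consistent heuristic, $b=3$ and $C^*=O(\log n)$ on which $B$ makes at least $n^2/8$ calls in expectation, while some admissible algorithm makes $O(n)$.
\end{theorem}

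\begin{proof}
Begin with a two-tree instance in which $\start$ has two children. The first is the root of a complete binary tree with leaves $u_1,\dots,u_n$, each followed by a complete binary tree with $n^2$ leaves. The second is the root of a complete binary tree with $n^2$ leaves, the \emph{decoys}. The backward tree is the mirror image, with states $v_1,\dots,v_n$. Block $(u,v)$ if $u$ is at or below some $u_i$ and $v$ is at or below some $v_j$. Finally, raise the costs of the two edges that attach the decoy trees to $C^*$, and call the result $I_0$. The proof of Lemma~\ref{lem:twotree} applies unchanged to each pair $(u_i,v_j)$, so every run of $B$ on $I_0$ makes at least $n^2$ calls.

For a forward decoy $s$ and a backward decoy $t$, define $I_{s,t}$ as follows. Add a complete binary out-tree with root $s$ and leaves $u_1,\dots,u_n$, and a complete binary in-tree with root $t$ and leaves $v_1,\dots,v_n$. Both have unit costs and new interior states. For $u$ on the forward side and $v$ on the backward side, let $h(u,v)=\infty$ if $u$ is reachable from $s$ and $t$ is reachable from $v$, and let $h(u,v)=0$ otherwise. On other pairs let $h=d$. The direct edge is still the only connection between the sides, and the argument for two-tree instances shows that $h$ is consistent.

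The runs of $B$ on $I_0$ and $I_{s,t}$ agree until a call has $s$ or $t$ as an argument. For uniformly random $s$ and $t$, this happens within the first $n^2/4$ calls with probability at most $1/2$. So for some choice, $B$ makes at least $n^2/8$ calls on $I_{s,t}$ in expectation.

Let $A$ expand the states above the $u_i$ and $v_j$, including the paths to $s$ and $t$ and the two added trees, and evaluate $h(s,t)$. These are $O(n)$ calls. If all answers are as in $I_{s,t}$, it returns the direct edge, and otherwise it switches to Dijkstra's algorithm. In an instance with these answers, a cheaper solution would lead from some $u_i$ to some $v_j$. It would give a path from $s$ to $t$, although $h(s,t)=\infty$. Hence $A$ is admissible.
\end{proof}

\section{\SBS: Efficient Search with Limited Memory}

\RBS\ stores everything it learns. We now give an algorithm that works within a memory budget. It applies to every instance in $I_{AD}$ but, like IDA*, it treats different paths to one state separately. We assume that $b$ is known. Otherwise the search can be restarted whenever a larger degree is seen.

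\subsection{Proofs by Pruning}

Fix a threshold $K\le C^*$ and let $L=K+1$. A string over $\{0,\dots,b-1\}$ describes a forward path, each digit selecting the next edge. The string is \emph{void} if some digit selects no edge or the path repeats a state. Strings describe backward paths in the same way.

The \emph{square} is the set of pairs $(\alpha,\beta)$ of strings of length $L$. The forward string $\alpha$ is the row and the backward string $\beta$ is the column, both ordered lexicographically. A \emph{region} is a product of an interval of rows and an interval of columns. For strings $x,y$ of length at most $L$, the \emph{box} $[x,y]$ is the region in which $x$ is a prefix of $\alpha$ and $y$ is a prefix of $\beta$. It is \emph{pruned} if $x$ or $y$ is void, or if the paths $U,V$ that they describe have $f(U,V)>K$. Any box with a string of length $L$ is pruned.

\begin{definition}
The \emph{rectangle cover number} $\RC(K)$ is the smallest number of pruned boxes whose union is the square.
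\end{definition}

Truncating strings shows that $\RC$ is nondecreasing in $K$. For $K<C^*$, consider an iteration of depth-first SFBDS with threshold $K$ and no transposition table. Each expansion splits a box into $b$ boxes, and the splitting stops only at pruned boxes. Thus the iteration generates at least $\RC(K)/b$ nodes under \emph{every} jumping policy. IDA* is the policy that always moves forward.

Unlike $Q$ in Theorem~\ref{thm:main}, $\RC$ charges for pairs dismissed by their path costs alone. An algorithm that stores both frontiers can dismiss those in bulk, and may make far fewer than $\RC$ calls.

\subsection{Testing Regions}

The basic operation is $\Probe(R)$, for a region $R$. It computes the smallest box $[x,y]$ containing $R$, regenerates the two paths, and examines every pair of a prefix of $x$ and a prefix of $y$. If two non-void prefixes end in the same state and have total cost at most $K$, the whole search stops with this solution. Otherwise \Probe\ accepts if one of the pairs gives a pruned box, which is the case exactly when $R$ lies in a pruned box. This takes $O^*(1)$ time and memory.

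\begin{lemma}\label{lem:sound}
If $I\in I_{AD}$ and $K=C^*$, some point of the square lies in no region that \Probe\ accepts.
\end{lemma}

\begin{proof}
Let $P$ be an optimal solution. Choose $\alpha$ extending the description of $P$, and $\beta$ extending that of its reverse. Suppose that $R$ contains $(\alpha,\beta)$. If $|x|+|y|\ge|P|$, then two of the prefixes examined form $P$, and the search stops. Otherwise all prefixes are non-void and all pairs have $f\le C^*$, so \Probe\ rejects.
\end{proof}

A \emph{tester} is a procedure that accepts a region only if it is covered by regions that \Probe\ accepts. A tester \emph{handles} $R$ if, on every subregion of $R$, it accepts or finds a solution. For example, \Probe\ handles every pruned box. To cut a region into \emph{slices} is to partition its rows into intervals, or to partition its columns into intervals.

The next two lemmas build stronger testers from weaker ones. Neither construction is told the slices or the cover.

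\begin{lemma}\label{lem:slice}
For every tester $T$ and integer $p\ge1$ there is a tester $\Slice_p(T)$ that handles each region that can be cut into at most $p$ slices handled by $T$. On any input it runs $T$ $O^*(p)$ times, with $O^*(p)$ additional time and $O^*(1)$ additional memory.
\end{lemma}

\begin{proof}
Try the following for rows, and then for columns. Let $a$ be the first row of the input and $z$ its last. Set $lo=a-1$ and $hi=z+1$. While $hi-lo>1$, run $T$ on the part of the input from row $a$ to the midpoint of $lo$ and $hi$. Move $lo$ to the midpoint if $T$ accepts, and move $hi$ there otherwise. Then set $a=lo+1$. Accept if $a>z$ within $p$ such binary searches.

An accepted input is covered by regions accepted by $T$, so this is a tester. Suppose the input lies in a region cut into at most $p$ row slices handled by $T$. Let $e\le z$ be the last input row in the slice containing $a$. Every test with midpoint at most $e$ succeeds, so $hi$ stays above $e$ and the search ends with $lo\ge e$. Each search therefore passes at least one slice.
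\end{proof}

\begin{lemma}\label{lem:cover}
For every tester $T$ and integer $m\ge1$ there is a tester $\Cover_m(T)$ that handles each region covered by at most $m$ regions handled by $T$. On any input it runs $T$ $O^*(m)$ times, with $O^*(m)$ additional time and memory.
\end{lemma}

\begin{proof}
Sweep over the columns of the input, keeping a set of accepted boxes that meet the current column. If some input point in this column lies in no kept box, take a \emph{step}: run $T$ on all $(L+1)^2$ boxes that contain the point, and keep those accepted. Otherwise advance just past the first column at which a kept box ends, and drop the boxes that end there. Accept on passing the last column. Reject if more than $m'=m(2bL)^2$ steps are needed.

Each advance drops a box, so there are $O^*(m)$ steps and advances. A heap of last columns and a segment tree over the rows, allocated on demand, support each insertion, deletion and search for an uncovered point in $O^*(1)$ time. An accepted input is covered by boxes accepted by $T$.

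An interval of strings is a union of at most $2bL$ sets that each consist of all extensions of one string. Hence $m$ handled regions split into at most $m'$ handled boxes. If these cover the input, the point chosen in a step lies in one of them. That box has not been kept before, since boxes are dropped only when the sweep has passed them, and it is kept now. So $m'$ steps suffice.
\end{proof}

\subsection{Decomposing a Cover}

A smallest cover can be very irregular. The next lemma shows that it nevertheless has a structure that four nested testers can exploit.

\begin{lemma}\label{lem:geometry}
Let $p,M\ge1$ be integers, and let the square be covered by at most $p^2M$ boxes. Then it can be cut into at most $3p$ column slices (slabs), and each slab into at most $5p$ row slices (cells), with the following property. Each cell is covered by at most $7M$ regions, and each of these can be cut into at most $p$ slices that each lie in one of the given boxes.
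\end{lemma}

\begin{proof}
View points as unit squares, so that sides of boxes lie on grid lines. Given at most $rs$ coordinates, counted with multiplicity, cutting at every $s$-th one in sorted order makes at most $r$ cuts and leaves fewer than $s$ of them strictly inside each piece.

Cut the square at every $(pM)$-th vertical side. This gives at most $2p+1$ slabs, each with fewer than $pM$ vertical sides strictly inside. Call a box that meets a slab \emph{wide} if it spans the slab's width, and \emph{narrow} otherwise. There are fewer than $pM$ narrow boxes. Cut the slab at every $M$-th horizontal side of a narrow box and at every $(pM)$-th horizontal side of a wide box. This gives at most $4p+1$ cells.

Fix a cell, and intersect the boxes with it. Wide boxes become \emph{horizontal strips}. Narrow boxes that span the cell's height become \emph{vertical strips}. The remaining boxes are \emph{small}. Each small box is narrow and has a horizontal side strictly inside the cell, so there are fewer than $M$ of them.

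The sides of the small boxes divide the cell into at most $2M$ row bands and at most $2M$ column bands. Call a row band \emph{full} if horizontal strips cover it, and a column band \emph{full} if vertical strips cover it. Consider a row band and a column band, neither of them full. The first has a row in no horizontal strip, and the second has a column in no vertical strip. Their crossing point must lie in a small box, which then contains the whole intersection of the two bands. So the small boxes and the full bands cover the cell.

Cut the full row bands at the sides of the horizontal strips. This makes fewer than $pM$ cuts in total, and each resulting slice lies in one strip. Within each band, group consecutive slices $p$ at a time. A band with $j$ cuts gives at most $1+j/p$ groups, so there are at most $2M+M$ groups in all. The full column bands give at most $3M$ groups in the same way. The groups and the small boxes are the required regions.
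\end{proof}

\begin{algorithm}[t]
\caption{\SBS\ with memory parameter $M$}\label{alg:sbs}
\small
\begin{algorithmic}[1]
\For{$K=1,2,\dots$}\Comment{stops when a probe finds a solution}
  \For{$q=1,2,4,\dots$}
    \State $m\gets\min(M,q)$; $p\gets\lceil\sqrt{q/m}\,\rceil$
    \State $T\gets\Slice_{3p}(\Slice_{5p}(\Cover_{7m}(\Slice_p(\Probe))))$
    \If{$T$ accepts the square} exit the inner loop
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\SBS, shown in Algorithm~\ref{alg:sbs}, nests the testers in the order given by Lemma~\ref{lem:geometry} and guesses the cover size by doubling.

\begin{theorem}\label{thm:upper}
For every integer $M\ge1$, \SBS\ is admissible. On $I\in I_{AD}$ it uses $O^*(M)$ memory and
\[
 O^*\!\left(N+\frac{N^{3/2}}{\sqrt M}\right)
\]
time, where $N=\RC(C^*)$ for the whole run and $N=\RC(C^*-1)$ for the iterations $K<C^*$.
\end{theorem}

\begin{proof}
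By Lemmas~\ref{lem:slice} and~\ref{lem:cover}, one run of $T$ uses $O^*(m)$ memory and $O^*(p^3m)$ time. Since $p\le2\sqrt{q/m}$, the time is $O^*(q+q^{3/2}/\sqrt M)$. If $q\ge\RC(K)$, then at most $p^2m$ pruned boxes cover the square, and Lemmas~\ref{lem:slice}--\ref{lem:geometry} show that $T$ handles it. So iteration $K$ ends with $q<2\RC(K)$. Summing over $q$ and $K$ gives the time bounds.

For $K<C^*$ no probe can find a solution, so the search reaches $K=C^*$. There no tester accepts the square, by Lemma~\ref{lem:sound}. A tester that handles the square must therefore find a solution, and its cost is at most $C^*$.
\end{proof}

With $M=1$, the iterations $K<C^*$ of \SBS\ use polynomial memory and time $O^*(S^{3/2})$, where $S$ is the size of the SFBDS tree for threshold $C^*-1$ under the best jumping policy for the instance. With $M\ge S$ the time is $O^*(S)$.

\section{Optimality of the Time--Memory Tradeoff}

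We say that an algorithm \emph{uses $M$ bits} on a family of instances if, on those instances, it carries at most $M$ bits from one call to the next. Its next call may depend arbitrarily on these bits, on its random choices, and on the number of calls made so far. The new bits may also depend on the answer. Thus the memory may hold hashed, compressed or otherwise encoded information.

\begin{theorem}\label{thm:lower}
Let $M\ge1$ and $w\ge4$ be powers of two, and let $N=Mw^2$. There is a family of tree-like, tie-free instances with consistent heuristics, $b=3$ and $C^*=O(\log N)$ such that:
\begin{enumerate}
\item[(i)] on each instance, $\RC(C^*)=O(N\log N)$, and some safe algorithm makes $O(N\log N)$ calls;
\item[(ii)] every randomized admissible algorithm that uses $M$ bits on the family makes
$\Omega\big(N^{3/2}/(\sqrt M\log N)\big)$ calls in expectation on some instance of it.
\end{enumerate}
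\end{theorem}

The idea is to hide special states so that each costs about $w$ calls to find. About $N$ pairs of them must be evaluated. The pairs are chosen so that the states that fit in memory together account for few of them.

\begin{proof}
Let $n=Mw$, $\ell=\log_2n$, $k=48(M+\ell)$ and $t=576k\ell$. We use the Chernoff bound in the form $\Pr[X\ge s]\le2^{-s}$, for a binomial variable $X$ and $s\ge6\,\mathbb E X$.

\emph{The required pairs.} There is a set $\Gamma\subseteq\{1,\dots,n\}^2$ with $N/2\le|\Gamma|\le3N/2$ such that
\begin{equation}\label{eq:sparse}
 |\Gamma\cap(X\times Y)|\le t\quad\text{whenever }|X|,|Y|\le k.
\end{equation}
Indeed, include each pair independently with probability $1/M$. The expected size is $N\ge16$, so Chebyshev's inequality gives the size bounds with probability at least $3/4$. For fixed $X$ and $Y$, the expected intersection is at most $k^2/M\le96k\ell=t/6$. There are at most $n^{2k}$ choices of nonempty $X$ and $Y$, so~\eqref{eq:sparse} fails with probability at most $2^{2k\ell-t}<1/2$. Fix such a set $\Gamma$.

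\emph{The instances.} These are two-tree instances whose trees are complete binary trees of height $4\ell+\log_2w$. The $n$ states at depth $\ell$ in each tree are its \emph{heads}, numbered $1,\dots,n$. Each head has $w$ \emph{candidates}, $\log_2w$ levels below it, and each candidate has $n^3$ leaves below it. An instance is specified by choosing one candidate of each head as its \emph{needle}. The pair $(u,v)$ is blocked if
\begin{enumerate}
\item[(a)] $u$ or $v$ is at or below a candidate that is not a needle, or
\item[(b)] both $u$ and $v$ are at or below candidates, or
\item[(c)] there is no $(i,j)\in\Gamma$ such that $u$ is comparable to forward head $i$ and $v$ is comparable to backward head $j$.
\end{enumerate}
Each condition persists when a state moves down its tree, so $h$ is consistent.

\emph{Proof of (i).} Starting from $(\start,\goal)$, replace a pair by its four pairs of tree children, until it satisfies (c) or is a pair of heads in $\Gamma$. At each of the $\ell$ levels at most $|\Gamma|$ pairs are replaced, so this produces at most $4\ell|\Gamma|$ pairs of type (c). Add the pair of needles for each element of $\Gamma$. Also add each candidate that is not a needle, paired with the root of the other tree; there are fewer than $2nw=2N$ of these.

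We now have $O(N\log N)$ blocked pairs, and every pair of paths to two candidates has one of them as a prefix pair. A string of length $L$ that reaches no candidate either uses a missing edge above the candidates or continues past the direct edge. Such strings are covered by $O(N)$ void boxes. This bounds $\RC(C^*)$. A safe algorithm can expand the $O(N)$ states above the candidates, evaluate these blocked pairs, and return the direct edge, switching to Dijkstra's algorithm if an answer is unexpected.

\emph{Proof of (ii).} Choose the needles uniformly and independently, and fix the random choices of the algorithm. A call \emph{touches} a candidate if one of its arguments is at or below it. A call touches at most two candidates, and its answer depends on the instance only through which of them are needles.

Consider a run with fewer than $n^3$ calls, and apply Lemma~\ref{lem:twotree} to the two needles of an element $(i,j)\in\Gamma$. A pair comparable to them satisfies neither (a) nor (c), so the blocked pair that is evaluated satisfies (b). Thus, for every element of $\Gamma$, some call touches both of its needles.

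Divide the run into segments of $\tau=(M+\ell)w$ calls. Fix a segment number and a memory content, and run the algorithm from there for $\tau$ calls on a random instance. There are at most $2\tau$ touches, so at most $4\tau/w=k/12$ heads have more than $w/2$ candidates touched. As long as at most $w/2$ candidates of a head have been touched, a newly touched one is its needle with conditional probability at most $2/w$. The number of distinct needles touched is therefore at most $k/12+Z$, where $Z$ is dominated by a binomial variable with mean $4\tau/w=k/12$. It exceeds $k$ with probability at most $2^{-k/2}$.

Take a union bound over the $2^M$ memory contents and the first $n^3$ segments. Since $2^{M+3\ell-k/2}\le1/2$, with probability at least $1/2$ none of these segments of the actual run touches more than $k$ needles. Assume this, and let $T$ be the number of calls. We show that $T=\Omega(Nw/\ell)$.

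If $T\ge n^3$, this holds because $n^3\ge Nw$. Otherwise every element of $\Gamma$ is served by some call. By~\eqref{eq:sparse} a segment serves at most $t$ elements, so $\lceil T/\tau\rceil\ge N/(2t)$. If $N\ge4t$, it follows that $T\ge\tau N/(4t)=\Omega(Nw/\ell)$. If $N<4t$, then $Mw^2=O((M+\ell)\ell)$ and so $w=O(\ell)$. In that case $T\ge|\Gamma|\ge N/2=\Omega(Nw/\ell)$.

Finally, $Nw=N^{3/2}/\sqrt M$ and $\ell\le\log_2N$. Averaging over the random choices of the algorithm and then fixing an instance proves (ii).
\end{proof}

On these instances the factors hidden by $O^*$ are polylogarithmic in $N$, and a state takes $O(\log N)$ bits. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore match up to polylogarithmic factors for all memory sizes from polylogarithmic to linear in $N$.

Part (i) also lets us compare with algorithms that have unlimited memory. \RBS\ solves these instances with $N\log^{O(1)}N$ time and bits. For any fixed $\varepsilon>0$, an admissible algorithm limited to $N^{1-\varepsilon}$ bits loses a factor of at least $N^{\varepsilon/2-o(1)}$ on the corresponding family, which is exponential in $C^*$.

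\section{Conclusion}

With integer costs, and up to factors polynomial in $b$ and $C^*$, the necessary phase of a front-to-front search can be made as fast as any safe algorithm on every graph, and as fast as any admissible algorithm on tree-like instances. All overhead is included in this bound. No such guarantee is possible against all admissible algorithms on general graphs. With memory $M\le N$, the worst-case cost of an instance that has a proof by pruning of size $N$ is $N^{3/2}/\sqrt M$, up to factors of the same kind.

Two theoretical questions remain open. Theorem~\ref{thm:ratio} uses inconsistent heuristics, so the best ratio for consistent ones may be smaller than $(C^*)^2$. Also, our tradeoff is tight in terms of $\RC$; for limited memory we have no matching upper bound in terms of the calls of the best unrestricted algorithm. We have not evaluated either algorithm experimentally, and the polynomial factors in \SBS\ are large.

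\end{document}
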